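# The Cost of an Unknown Rate of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong, Otsu and Taylor extended subsampling to estimators that converge at the rate $n^{\beta_1}(\log n)^{\beta_2}$ with unknown exponents. We find the best possible order of accuracy for this problem. The worst case is taken over all statistics of i.i.d. data whose limit law has a regular density and approximates the sampling distribution within a given, regularly decreasing bound $\delta(n)$. Let $\beta_1$ be bounded away from zero, and allow further iterated logarithms in the rate. If $\delta(n)=n^{-a}$ and $d$ exponents are unknown, the optimal rate for estimating the sampling distribution is $n^{-a/(2a+1)}(\log n)^d$. Unknown exponents leave the optimal rate unchanged if and only if $\log(1/\delta(n))=O(\sqrt{\log n})$. In the two-exponent model we also obtain the optimal rates for $\beta_1$, $\beta_2$ and the limit law, and we show that without a bound $\delta$ the rates of Dong, Otsu and Taylor cannot be improved. The lower bounds apply to all procedures and hold with normal limits.

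## 1. Introduction

Subsampling learns the distribution of an estimator at a small sample size and rescales it to the actual one (Politis and Romano, 1994). When the rate of convergence is unknown, the rescaling factor must be extrapolated from the data. This paper determines how much accuracy is lost in that step.

Let $T_n$ be an estimator of $\theta$ computed from a random sample, and suppose that

$$\tau_n(T_n-\theta)\xrightarrow{d}K,\qquad \tau_n=n^{\beta_1}(\log n)^{\beta_2}.$$

Bertail, Politis and Romano (1999) estimated $\beta_1$ when $\beta_2=0$. Dong, Otsu and Taylor (henceforth DOT) let both exponents be unknown. From two widely spread grids of subsample sizes they obtain

$$\hat\beta_1-\beta_1=o_p(1/\log n),\qquad \hat\beta_2-\beta_2=o_p(1/\log\log n),\tag{1}$$

together with a consistent estimator of $K$.

We show that no procedure improves on (1) under their assumptions. Any improvement must therefore come from a bound $\delta(n)$ on the error of the limit approximation. For a range of such bounds, from polynomial to arbitrarily slow, we find the optimal rates for the exponents, the limit law, the sampling distribution and its critical values. When $\beta_1$ is bounded away from zero, there are three main conclusions.

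First, under polynomial accuracy each unknown exponent costs exactly one factor of $\log n$. The cost is the same whether the exponent belongs to $n$, to $\log n$ or to $\log\log\log n$.

Second, the cost disappears precisely when $\delta(n)\ge\exp(-C\sqrt{\log n})$ for some $C$.

Third, under polynomial accuracy $\beta_2$ can be estimated at a polynomial rate, from three subsample sizes with bounded ratios. The error of DOT's estimator can then be larger than every negative power of $n$.

The next two subsections show that both polynomial and logarithmic accuracy occur. We then discuss earlier work.

**1.1. Identification at infinity.** Consider a simplified version of the intercept estimator of Andrews and Schafgans (1998). Let $Y=\theta+\varepsilon$, where $\varepsilon$ has mean zero, positive variance and a finite third moment, and is independent of an index $V$. Suppose that $P(V>v)=cv^{-\alpha_1}(\log v)^{-\alpha_2}$ for large $v$. Let $T_n$ average the outcomes with $V>n^\gamma$, where $\gamma>0$ and $0<\gamma\alpha_1<1$. Then $\beta_1=(1-\gamma\alpha_1)/2$ and $\beta_2=-\alpha_2/2$. The Berry–Esseen theorem, applied conditionally on the number of retained observations, gives $\delta(n)=n^{-a}$ for any $a<\beta_1$.

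**1.2. Averages with infinite variance.** For a symmetric density with tails proportional to $|x|^{-3}$, the sample mean is asymptotically normal at the rate $(n/\log n)^{1/2}$. In such cases the limit approximation is at best logarithmically accurate (Börgers and Greengard, 2018).

**1.3. Related work.** Rate estimation has been developed further by Bertail, Haefke, Politis and White (2004), McElroy and Politis (2007) and Jentsch, Nagy and Wendler (2026). Kuchibhotla, Balakrishnan and Wasserman (2024) construct intervals that avoid estimating the rate or the sampling distribution. We know of no earlier sharp bounds for general statistics with unknown exponents.

The closest lower bounds concern regularly varying tails. Hall and Welsh (1984) found the optimal rate for a tail index and an additional logarithmic factor for the tail constant. Drees (1998) treated general second-order conditions, and Novak (2014) covered extreme quantiles. Our result for one unknown power parallels theirs, and we borrow the idea of an alternative that departs from the null only beyond a threshold. Matching a two-point bound with an extremal problem follows Donoho and Liu (1991). Obtaining one fixed unfavourable distribution by randomizing infinitely many perturbations is also a known device; see Antos, Györfi and Kohler (2000).

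Two further ingredients are needed here. One is a sharp extrapolation inequality for iterated logarithms (Lemma 1). The other is a statistic that realizes a prescribed perturbation of the rate while staying within $\delta$ of a normal law at every sample size (Lemma 2).

## 2. Main result

Put $\ell_1(s)=s$ and $\ell_{j+1}=\log\ell_j$. For a fixed $D\ge2$, consider the rates

$$\tau_m=\exp\Big\{\sum_{j=1}^D\beta_j\ell_j(\log m)\Big\}=m^{\beta_1}(\log m)^{\beta_2}(\log\log m)^{\beta_3}\cdots.$$

The vector $\beta$ lies in a given box $B=\prod_j[\underline\beta_j,\bar\beta_j]$. The unknown exponents are indexed by $J=\{j:\underline\beta_j<\bar\beta_j\}$, and $d=|J|$. The model of DOT is $D=d=2$.

Fix $A\ge10$ and an integer $m_0$ such that $s_*=\log m_0$ satisfies $\ell_D(s_*)\ge1$. The accuracy of the limit approximation is described by a function $\phi$, through

$$\delta(m)=e^{-\phi(\log m)},\qquad \eta(s)=s\phi'(s).$$

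We write $\|\cdot\|$ for the supremum norm and $H_n(x)=P(T_n-\theta\le x)$ for the sampling distribution.

**Assumption.**

- **(i):** *$X_1,X_2,\ldots$ are i.i.d. with law $P$, and $T_m=T_m(X_1,\ldots,X_m)$. Either $\underline\beta_1>0$, or $\underline\beta_1=0$ and $\underline\beta_2>0$.*
- **(ii):** *For some $\theta\in\mathbb R$, $\beta\in B$ and distribution function $K$,*
$$\sup_x|P(\tau_m(T_m-\theta)\le x)-K(x)|\le A\delta(m)\quad\text{for all }m\ge m_0.$$
- **(iii):** *$K$ has a density $K'$ with $(1+|x|)K'(x)\le A$ everywhere and $K'\ge1/A$ on $[K^{-1}(1/8),K^{-1}(7/8)]$.*
- **(iv):** *$\phi:[1,\infty)\to[0,\infty)$ is concave and continuously differentiable, and increases to infinity. One of the following holds:*
  - *(F) $\eta$ is nondecreasing;*
  - *(S) $\eta$ is nonincreasing and $\eta(\sqrt s)=O(\eta(s)+1/\log s)$.*

Assumptions (ii) and (iii) are quantitative forms of the corresponding assumptions of DOT. The quantities $\theta$ and $K$ are unknown. The fast case (F) contains $\delta(m)=\exp\{-a(\log m)^\rho\}$ for $0<\rho\le1$, and $\delta(m)=(\log m)^{-a}$. The slow case (S) contains $(1+\log\log m)^{-a}$ and functions that decrease arbitrarily slowly. We treat $\phi$ as given and do not study adaptation to it.

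Let $s_n$ solve $s_n+2\phi(s_n)=\log n$, and define

$$b_n=e^{s_n},\qquad r_n=\delta(b_n)=\sqrt{b_n/n},\qquad \eta_n=\eta(s_n),\qquad \kappa_n=\phi(s_n)\phi'(s_n).$$

Thus $r_n$ is the familiar balance between the approximation error and the sampling error of a subsampling distribution. The factors $\eta_n$ and $\kappa_n$ will measure the cost of extrapolation.

We now describe the estimators. Put $h_n=1/(1+\eta_n)$ and take the subsample sizes

$$b_{in}=\big\lceil b_n^{\exp(-ih_n)}\big\rceil,\qquad i=0,\ldots,\max(d,1).$$

For each $i$, compute the statistic on $\lfloor n/b_{in}\rfloor$ disjoint blocks of size $b_{in}$. Let $\hat F_i$ be the empirical distribution function of these uncentered values, with median $\hat M_i$ and interquartile range $\hat S_i$. Reading the rate from interquantile ranges goes back to Bertail, Politis and Romano (1999).

Let $\hat g=\hat\beta_0+\sum_j\hat\beta_j\ell_j$, with the known exponents set to their values, solve

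$$\hat g(\log b_{in})=-\log\hat S_i,\qquad i=0,\ldots,d.$$

Define

$$\hat\theta=\hat M_0-\frac{\hat M_1-\hat M_0}{\hat S_1-\hat S_0}\hat S_0,\qquad \hat H_n(x)=\hat F_0\big(\hat\theta+xe^{\hat g(\log n)-\hat g(\log b_{0n})}\big).$$

For a fixed $p\in(0,1)$, the estimated critical value is $\hat c_n=\hat H_n^{-1}(p)$.

When $D=d=2$, we also estimate $\beta_2$ and $K$. Under (F), put $\tilde\beta_2=\hat\beta_2$. Otherwise take one more size $b_n'=\lceil b_n^{\exp(-w_n)}\rceil$, where $1/w_n=2(\eta_n+1/\log s_n)$. With $\hat S'$ the corresponding interquartile range, put

$$\tilde\beta_2=\frac{\log(\hat S'/\hat S_0)-\hat\beta_1\log(b_{0n}/b_n')}{\log\log b_{0n}-\log\log b_n'}.$$

In both cases let $\hat K(x)=\hat F_0(\hat\theta+xb_{0n}^{-\hat\beta_1}(\log b_{0n})^{-\tilde\beta_2})$. Estimators are given arbitrary values when these formulas are undefined.

**Theorem 1.** *The following hold uniformly over all statistics and distributions satisfying Assumptions (i)–(iv).*

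*(a) Both $\|\hat H_n-H_n\|$ and $|H_n(\hat c_n)-p|$ are $O_p(R_n)$, where*

$$R_n=r_n\big\{(1+\kappa_n)^d+\eta_n\mathbb I\{\underline\beta_1=0\}\big\}.$$

*(b) If $D=d=2$, then*

$$|\hat\beta_1-\beta_1|=O_p(R_{1n}),\qquad|\tilde\beta_2-\beta_2|=O_p(R_{2n}),\qquad\|\hat K-K\|=O_p(R_{2n}\log\log n),$$

*where*

$$R_{1n}=\frac{r_n(1+\eta_n)^2}{\log n},\qquad R_{2n}=r_n\Big(\eta_n^2+\eta_n+\frac1{\log\log n}\Big).$$

Centering at $\hat\theta$ matters. The usual centering at $T_n$ produces an error of order $\tau_b/\tau_n$, which can be much larger than $\sqrt{b/n}$ when $\beta_1<1/2$. If $\beta_1=0$ and $b=n^\gamma$, this error does not even vanish. In that case the condition $b/n\to0$ is not enough for equation (2) of DOT.

Our main result is that all five rates in Theorem 1 are optimal.

**Theorem 2.** *Let $B$ and $\phi$ be as in Assumptions (i) and (iv), and let $p\ne1/2$. Choose one of the five losses in Theorem 1, with $D=d=2$ for those in part (b), and let $R_n^*$ be its rate. Let $\mathcal N$ be any infinite set of sample sizes.*

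*There exist $c>0$, a sequence of statistics $(T_m)$ and a family $\{P_\omega\}$ satisfying Assumptions (i)–(iv) with normal limit laws, such that the following holds. For every sequence of estimators, possibly randomized, there is a fixed $\omega$ with*

$$\limsup_{n\to\infty,\ n\in\mathcal N}P_\omega(\text{loss at sample size }n\ge cR_n^*)\ge\frac14.$$

The estimators in Theorem 2 may use the whole sample, the form of the statistic and the family $\{P_\omega\}$. Since $\omega$ does not vary with $n$, the theorem excludes improvements even in the pointwise sense used by DOT, and even along a subsequence. The statistic is constructed for the purpose. The theorem therefore limits methods that claim validity for general statistics, and a particular model may allow faster rates.

**Corollary 1.** *Under Assumptions (i)–(iv), let $\underline\beta_1>0$ and $d\ge1$. The optimal rate for $H_n$ is of the same order as with known exponents if and only if $\phi(s)=O(\sqrt s)$. If $\delta(m)=m^{-a}$, the optimal rate is $n^{-a/(2a+1)}(\log n)^d$.*

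The threshold has a simple explanation. On the scale of $\log b$, the subsample sizes with error of order $r_n$ fill a window of length about $\min\{s_n,1/\phi'(s_n)\}$. This window lies at distance $2\phi(s_n)$ from $\log n$. Once the distance exceeds the length, each unknown exponent multiplies the error by their ratio.

**Corollary 2.** *Let $\epsilon_n>0$ tend to zero, however slowly, and consider any one of the claims*

$$\hat\beta_1-\beta_1=O_p\Big(\frac{\epsilon_n}{\log n}\Big),\qquad\hat\beta_2-\beta_2=O_p\Big(\frac{\epsilon_n}{\log\log n}\Big),\qquad\|\hat K-K\|=O_p(\epsilon_n).$$

*There are a sequence of statistics and a family of distributions, under each of which $n^{\beta_1}(\log n)^{\beta_2}(T_n-\theta)$ has a nondegenerate normal limit with $\beta_1>0$, such that no estimator satisfies the claim at every member of the family.*

Thus the orders in Theorems 1 and 2 of DOT cannot be improved under their assumptions.

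## 3. Illustration

Table 1 evaluates the rates for $D=d=2$ and $\underline\beta_1>0$. Its last three columns give the optimal rate divided by $r_n$.

Table 1: Optimal rates with two unknown exponents

| $\delta(m)$ | Order of $r_n$ | $\beta_1$ | $\beta_2$ | $H_n$ |
|---|---|---|---|---|
| $m^{-a}$ | $n^{-a/(2a+1)}$ | $\log n$ | $(\log n)^2$ | $(\log n)^2$ |
| $e^{-a(\log m)^\rho}$, $0<\rho<1$ | $e^{-(a+o(1))(\log n)^\rho}$ | $(\log n)^{2\rho-1}$ | $(\log n)^{2\rho}$ | $(\log n)^{\max(4\rho-2,0)}$ |
| $(\log m)^{-a}$ | $(\log n)^{-a}$ | $1/\log n$ | $1$ | $1$ |
| $(1+\log\log m)^{-a}$ | $(\log\log n)^{-a}$ | $1/\log n$ | $1/\log\log n$ | $1$ |

The factors in (1) appear in the last row. There, the extra size $b_n'$ plays the role of DOT's second grid $\exp\{(\log n)^{\gamma_i}\}$. In the other rows one set of three sizes is optimal for every target. In the first row the ratios of consecutive sizes converge to $e^{1/a}$, and using the second grid is costly.

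**Proposition 1.** *Let $X\sim N(0,1)$, $\theta=0$ and $T_m=(1+m^{-a})\bar X_m$, so that $(\beta_1,\beta_2)=(1/2,0)$ and $\delta(m)=m^{-a}$. Compute DOT's estimator of $\beta_2$ with $0<\gamma_1<\cdots<\gamma_I<1$, $I\ge3$, and quantile levels in $(1/2,1)$. Use either all subsamples or all disjoint blocks. Then, for a constant $C_\gamma>0$,*

$$\hat\beta_2^{\mathrm{DOT}}-\beta_2=\{C_\gamma+o_p(1)\}\frac{\exp\{-a(\log n)^{\gamma_1}\}}{\log\log n}.$$

In the same example, $\tilde\beta_2-\beta_2=O_p(n^{-a/(2a+1)}(\log n)^2)$.

## Appendix A. Mathematical appendix

The positive constants $c$ and $C$ may change from line to line. Put $a_0=\phi'(1)$. Concavity gives $0<\phi'\le a_0$, and $\eta(s)\le2\phi(s)$ for $s\ge2$. Consequently $s_n\asymp\log n$, $h_n\ge c/s_n$, and $r_n^{1/2}(1+\eta_n+\kappa_n)^k\to0$ for every $k$.

The number $y_n=\log(\log n/s_n)$ is bounded and of order $\phi(s_n)/s_n$. Hence

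$$\eta_ny_n\asymp\kappa_n,\qquad 1+y_n/h_n\asymp1+\kappa_n.\tag{2}$$

Under (F) we have $\eta\ge a_0$. Under (S) we have $\eta\le a_0$ and $\kappa_n\to0$.

**A.1. Extrapolation of iterated logarithms.** Let $E$ be the span of $1$ and $\{\ell_j:j\in J\}$ on $[s_*,\infty)$. It has dimension $d+1$. The coefficients of an element of $E$ are always taken in this basis. Given $s_0$, write $\tilde g(y)=g(s_0e^y)$.

**Lemma 1.** *Fix $\Gamma\ge1$ and $\epsilon\in(0,1)$. There is a constant $C$ such that the following hold for all large $s_0$.*

*(a) Let $0<h\le1$, and let $z_0,\ldots,z_d\in[-\Gamma h,\Gamma h]$ be at least $h/2$ apart. If $g\in E$ and $\Delta=\max_i|\tilde g(z_i)|$, then for $|y|\le\Gamma$,*

$$\max_{0\le i\le d}|\tilde g^{(i)}(y)|\le C\Delta h^{-d},\qquad|\tilde g(y)|\le C\Delta(1+|y|/h)^d.$$

*(b) There is a unique $G\in E$ with $\tilde G^{(i)}(0)=0$ for $i<d$ and $\tilde G^{(d)}(0)=1$. Its coefficients are bounded by $Cs_0^\epsilon$, and*

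$$|\tilde G(y)|\le C|y|^de^{\epsilon|y|}\quad(\log(s_*/s_0)\le y\le0),\qquad|\tilde G(y)|\le Cy^de^{2y}\quad(y\ge0).$$

*Moreover, $\tilde G(y)\ge y^d/(2\,d!)$ for $0\le y\le\Gamma$.*

*Proof.* Let $\Theta=s\,d/ds$, which is differentiation in $y$. Let $\mathcal A$ be the algebra of smooth functions, defined for large $s$, that converge at infinity and whose $\Theta$-derivatives of every positive order tend to zero.

We claim that $E$ is annihilated by a monic differential operator $\mathcal L_J$ in $\Theta$, of order $d+1$ and with coefficients in $\mathcal A$. Its limit is $\Theta^d(\Theta-1)$ if $1\in J$, and $\Theta^{d+1}$ otherwise. We use induction on $\sum_{j\in J}j$, starting from $\mathcal L_\emptyset=\Theta$.

Suppose that $J\ne\emptyset$ and $1\notin J$. In the variable $v=\log s$, the space $E$ is the space associated with $\{j-1:j\in J\}$. It is therefore annihilated by a monic operator in $v\,d/dv$. Expand this operator in powers of $d/dv=\Theta$ and divide by $v^{d+1}$. All lower coefficients and all their derivatives are then $O(1/v)$, as required.

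Suppose that $1\in J$, and put $\mathcal M=\mathcal L_{J\setminus\{1\}}$. Then $\mathcal M\ell_1=sq(s)$, where $q\in\mathcal A$ tends to one. The operator $\mathcal L_J=(\Theta-1-\Theta q/q)\mathcal M$ has the required properties. This proves the claim. By dimension, $E$ is the whole solution space of $\mathcal L_Jg=0$ for large $s$.

(a) Suppose the first inequality fails. Then there is a sequence with $s_0\to\infty$, $\max_{i\le d}\sup_{|y|\le\Gamma}|\tilde g^{(i)}(y)|=1$ and $\Delta h^{-d}\to0$. The differential equation bounds $\tilde g^{(d+1)}$. Along a subsequence, $h$ and the nodes converge, and $\tilde g$ converges in $C^d[-\Gamma,\Gamma]$ to a nonzero solution $g_\infty$ of the limit equation. In particular, $g_\infty^{(d)}$ is a multiple of $1$ or of $e^y$.

If $h$ has a positive limit, $g_\infty$ has $d+1$ distinct zeros. By Rolle's theorem $g_\infty^{(d)}$ has a zero, so it vanishes identically. Then $g_\infty$ is a polynomial of degree less than $d$ with $d+1$ zeros, and $g_\infty=0$.

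If $h\to0$, the divided differences of order $i\le d$ are $O(\Delta h^{-i})\to0$. Hence $g_\infty^{(i)}(0)=0$ for all $i\le d$, and again $g_\infty=0$. Both cases are contradictions.

For $d=0$ the two inequalities coincide. For $d\ge1$, interpolate $\tilde g$ at $z_0,\ldots,z_{d-1}$ by a polynomial. This polynomial is bounded by $C\Delta(1+|y|/h)^{d-1}$. By the first inequality, the remainder is at most $C\Delta h^{-d}(|y|+h)^d$.

(b) Existence and uniqueness follow from the differential equation. The vector $\zeta=(\tilde G,\ldots,\tilde G^{(d)})$ solves a first-order linear system whose matrix converges, as $s\to\infty$, to a matrix with eigenvalues in $\{0,1\}$. Choose a rescaled Jordan basis and a number $s_\epsilon$ such that, for $s\ge s_\epsilon$, the matrix is within $\epsilon$ in operator norm of a diagonal matrix with entries in $\{0,1\}$. In the Euclidean norm of this basis,

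$$-\epsilon\le\frac d{dy}\log|\zeta|\le1+\epsilon\qquad(s\ge s_\epsilon).$$

Thus $|\tilde G^{(d)}|\le Ce^{2y}$ for $y\ge0$, and $|\tilde G^{(d)}|\le Ce^{\epsilon|y|}$ for $y\le0$ with $s\ge s_\epsilon$. At $s_\epsilon$ we have $|\zeta|\le Cs_0^\epsilon$. Since all norms on $E$ are equivalent, this bounds the coefficients and extends the derivative bound to $[s_*,s_\epsilon]$. Taylor's formula gives the two upper bounds.

By continuous dependence on the coefficients of the equation, $\tilde G^{(d)}$ converges uniformly on $[0,\Gamma]$ to $1$ or to $e^y$. It is eventually at least $1/2$ there, which gives the lower bound. ∎

**A.2. Proof of Theorem 1.** Under either (F) or (S), we have $\eta(s)\le\max(\eta_n,a_0)$ for $s\le s_n$. Hence $\phi(s_n)-\phi(s_ne^{-ih_n})\le C$, so $\delta(b_{in})\le Cr_n$. Also $b_{in}\le2b_n$. The Dvoretzky–Kiefer–Wolfowitz inequality and Assumption (ii) give

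$$\sup_x|\hat F_i(x)-K(\tau_{b_{in}}(x-\theta))|=O_p(r_n).\tag{3}$$

This bound and those below are uniform over the class.

Let $\mu$ and $\sigma$ be the median and interquartile range of $K$. Assumption (iii) bounds $|\mu|$, $\sigma$ and $1/\sigma$. Together with (3), it yields

$$\tau_{b_{in}}(\hat M_i-\theta)=\mu+O_p(r_n),\qquad\tau_{b_{in}}\hat S_i=\sigma+O_p(r_n).\tag{4}$$

*Scale.* Put $g=-\log\sigma+\sum_j\beta_j\ell_j$. Apply Lemma 1(a) with $s_0=s_n$, $h=h_n$ and

$$z_i=\log(\log b_{in}/s_n)=-ih_n+o(h_n).$$

The lemma shows that the equations defining $\hat g$ have a unique solution for large $n$. By (4), the function $\hat g-g\in E$ is $O_p(r_n)$ at the nodes. The lemma and (2) then give

$$(\hat g-g)(\log n)=O_p\big(r_n(1+\kappa_n)^d\big).\tag{5}$$

*Location.* We have $\Theta g(s)=\beta_1s+\beta_2+O(1/\log s)$. Thus $\log(\tau_{b_{0n}}/\tau_{b_{1n}})$ is at least $cs_nh_n\ge c$ if $\underline\beta_1>0$, and at least $ch_n$ otherwise. With $q_n=1+\eta_n\mathbb I\{\underline\beta_1=0\}$, it follows that $1-\tau_{b_{1n}}/\tau_{b_{0n}}\ge c/q_n$.

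Since $r_nq_n\to0$, (4) implies $\tau_{b_{1n}}(\hat S_1-\hat S_0)\ge c/q_n$ with probability tending to one. It also implies $\hat M_i=\theta+(\mu/\sigma)\hat S_i+O_p(r_n/\tau_{b_{in}})$. Therefore

$$\frac{\hat M_1-\hat M_0}{\hat S_1-\hat S_0}=\frac\mu\sigma+O_p(r_nq_n),\qquad\tau_{b_{0n}}(\hat\theta-\theta)=O_p(r_nq_n).\tag{6}$$

*Part (a).* Assumption (iii) implies

$$|K(e^ux+v)-K(x)|\le A(|u|+|v|).\tag{7}$$

Combining (3) and (5)–(7) gives $\sup_x|\hat H_n(x)-K(\tau_nx)|=O_p(R_n)$. Since $K$ is continuous, we also have $|K(\tau_n\hat c_n)-p|=O_p(R_n)$. Both claims follow because $\sup_x|H_n(x)-K(\tau_nx)|\le Ar_n$.

*Part (b).* In the variable $y$, the function $\hat g-g$ equals a constant plus

$$(\hat\beta_1-\beta_1)s_ne^y+(\hat\beta_2-\beta_2)y.$$

By Lemma 1(a), its first two derivatives at zero are $O_p(r_nh_n^{-2})$. This proves the rate for $\beta_1$, and the rate for $\beta_2$ under (F).

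Under (S), we have $c\le w_n\le\frac12\log s_n$, and so

$$\phi(s_n)-\phi(s_ne^{-w_n})\le w_n\eta(\sqrt{s_n})\le C.$$

Thus (4) also holds at $b_n'$. Moreover $(\hat\beta_1-\beta_1)s_n=O_p(r_n)$, and the denominator of $\tilde\beta_2$ is $w_n+o(1)$. Hence $\tilde\beta_2-\beta_2=O_p(r_n/w_n)=O_p(R_{2n})$.

Finally, (3), (6) and (7) give

$$\|\hat K-K\|=O_p(r_nq_n+R_{1n}\log n+R_{2n}\log\log n).$$

The last term bounds the other two up to a constant. ∎

**A.3. Construction of the statistics.** Call a sequence of functions $f_n:[s_*,\infty)\to\mathbb R$ *admissible* if it tends to zero uniformly on bounded sets and, for some $C_0$ and all large $n$,

$$|f_n(s)|\le C_0e^{-\phi(s)}\quad(s\le s_n),\qquad|f_n(s_n+u)|\le C_0r_n(1+u)^{C_0}\quad(u\ge0).\tag{8}$$

The first condition lets us omit the perturbation at sizes below $b_n$. The second keeps it hard to detect at larger sizes.

Let $\{Q_v\}$ be either the scale family $N(0,e^{-2v})$ or the location family $N(v,1)$. In both families, $\|Q_u-Q_v\|\le|u-v|$ for the distribution functions. The squared Hellinger distance $\int(\sqrt{dQ_0}-\sqrt{dQ_v})^2$ is at most $v^2$. By *moving a variable by $u$* we mean multiplying it by $e^{-u}$ in the first family, or adding $u$ in the second. This turns $Q_v$ into $Q_{v+u}$.

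**Lemma 2.** *Let $(f_n)$ be admissible. There is $c_0>0$ with the following property. Whenever $n_1<n_2<\cdots$ grows sufficiently fast, there are laws $P_\omega$, $\omega\in\{0,1\}^{\mathbb N}$, and statistics $Z_m$ not depending on $\omega$, such that with $v_\omega(m)=c_0\sum_k\omega_kf_{n_k}(\log m)$:*

*(a) $\|P_\omega(Z_m\le\cdot)-Q_{v_\omega(m)}\|\le\delta(m)$ for all $m\ge m_0$. At $m=n_k$, the left side is $o(r_{n_k})$ uniformly in $\omega$.*

*(b) If $\omega$ and $\omega'$ differ only in coordinate $k$, the total variation distance between $P_\omega^{\otimes n_k}$ and $P_{\omega'}^{\otimes n_k}$ is at most $1/2$.*

*Proof.* The constant $c_0$ will depend only on $C_0$ and $a_0$. Given $c_0$, take $n_1$ large. For $k\ge2$, take $n_k$ so large that $b_{n_k}>n_{k-1}$ and

$$|f_{n_k}(s)|\le2^{-k}e^{-\phi(s)}\quad(s\le\log n_{k-1}),\tag{9}$$

$$k\exp\{-c_0^2m/(8n_{k-1})\}\le2^{-k}\delta(m)\quad(m\ge b_{n_k}).\tag{10}$$

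Condition (10) can be met because $\delta(m)\ge cm^{-a_0}$.

*The observations.* For $k\ge1$ and $j\ge0$, put

$$p_{kj}=\frac{(a_0+1)(1+j)}{b_{n_k}e^j},\qquad u_{kj}=c_0C_0r_{n_k}(2+j)^{C_0}.$$

One observation consists of $\xi\sim N(0,1)$ and components $(V_k,L_k,W_k^+,W_k^-)$, $k\ge1$, all independent of one another. Component $k$ is distributed as follows.

- $V_k\sim N(c_0\omega_k/\sqrt{n_k},1)$, independently of the rest of the component.
- $L_k=j$ with probability $p_{kj}$ for $j\ge0$, and $L_k=-1$ otherwise. This is well defined because $n_1$ is large.
- Given $L_k=j\ge0$, the variables $W_k^+$ and $W_k^-$ are independent with laws $Q_{\omega_ku_{kj}}$ and $Q_{-\omega_ku_{kj}}$. Given $L_k=-1$, both are zero.

Changing $\omega_k$ changes only component $k$. The squared Hellinger distance between the two laws of one observation is at most

$$\frac{c_0^2}{n_k}+2\sum_jp_{kj}u_{kj}^2\le\frac{c_0^2}{n_k}+Cc_0^2\frac{r_{n_k}^2}{b_{n_k}}\le\frac{Cc_0^2}{n_k}.$$

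Squared Hellinger distance is subadditive over products and bounds squared total variation. This proves (b) for small $c_0$.

*The statistics.* If $m<b_{n_1}$, let $Z_m$ be the variable $\xi$ of the first observation, and put $k=0$. Otherwise define $k$ and $j$ by

$$b_{n_k}\le m<b_{n_{k+1}},\qquad j=\lfloor\log(m/b_{n_k})\rfloor.$$

Put $v=c_0f_{n_k}(\log m)$. By (8), $|v|\le u_{kj}$.

Given $L_k=j$, consider $W_k^+\cos\alpha+W_k^-\sin\alpha$ for $\alpha\in[0,\pi/2]$. If $\omega_k=0$, its law is $Q_0$ for every $\alpha$. If $\omega_k=1$, its law stays in the family $\{Q_u\}$ and passes continuously from $Q_{u_{kj}}$ to $Q_{-u_{kj}}$. Hence there is a deterministic $\alpha$ for which the law is $Q_{\omega_kv}$ under both values of $\omega_k$.

Take this combination from the first of the $m$ observations with $L_k=j$. If there is none, take $\xi$ from the first observation. Then move the result by

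$$c_0\sum_{l<k}\hat\omega_lf_{n_l}(\log m),\qquad\hat\omega_l=\mathbb I\{\bar V_l>c_0/(2\sqrt{n_l})\},$$

where $\bar V_l$ is the average over the $m$ observations. This defines $Z_m$.

*The error.* The distance in (a) is bounded by the sum of three terms. Only the third is present when $k=0$.

First, some $\hat\omega_l$ with $l<k$ may be wrong. This requires $k\ge2$, and by (10) it has probability at most $2^{-k}\delta(m)$. We may therefore replace each $\hat\omega_l$ by $\omega_l$ at this cost.

Second, there may be no observation with $L_k=j$. This has probability at most $e^{-(a_0+1)(1+j)}$, and on that event the conditional distribution function changes by at most $u_{kj}$. Since $\delta(m)\ge r_{n_k}e^{-a_0(1+j)}$, the contribution is at most

$$c_0C_0(2+j)^{C_0}e^{-(1+j)}\delta(m).$$

Third, the terms of $v_\omega(m)$ with index $l>k$ have been omitted. Apply (8) to $l=k+1$ and (9) to the others. Their contribution is at most $c_0(C_0+1)\delta(m)$.

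For small $c_0$, the three terms sum to at most $\delta(m)$. When $m=n_k$, we have $j=\lfloor2\phi(s_{n_k})\rfloor\to\infty$, and (9) applies to every $l>k$. Each term is then $o(\delta(n_k))$, and $\delta(n_k)\le r_{n_k}$. ∎

**A.4. Proof of Theorem 2.** We apply Lemma 2 with all $n_k\in\mathcal N$.

*Step 1: reduction to a separation property.* It suffices to construct a family with the following property. For large $k$, whenever $\omega$ and $\omega'$ differ only in coordinate $k$, the two losses of any value of the estimator at size $n_k$ sum to at least $2cR_{n_k}^*$.

Indeed, Lemma 2(b) then shows that the probabilities of a loss of at least $cR_{n_k}^*$ under $\omega$ and $\omega'$ sum to at least $1/2$. When the coordinates of $\omega$ are independent fair coin flips, the average of this probability is therefore at least $1/4$. By the reverse Fatou lemma, its limit superior is at least $1/4$ for some $\omega$.

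*Step 2: scale families.* Let $f_n\in E$ be admissible, with coefficients tending to zero. Let $\tau_m^\circ$ be the rate at the center of $B$. Use the scale family in Lemma 2, and put $T_m=Z_m/\tau_m^\circ$ and $\theta=0$. Write

$$\log\tau_m^\circ+v_\omega(m)=\beta_{0,\omega}+\sum_j\beta_{j,\omega}\ell_j(\log m).$$

If $n_k$ grows fast enough, then for all $\omega$ we have $\beta_\omega\in B$, and $|\beta_{0,\omega}|$ is as small as we wish. Assumptions (ii) and (iii) then hold with $K=N(0,e^{-2\beta_{0,\omega}})$.

Changing $\omega_k$ changes each $\beta_{j,\omega}$, including $j=0$, by $c_0$ times the corresponding coefficient of $f_{n_k}$. For the losses of $\beta_1$, $\beta_2$ and $K$, the separation is thus at least a constant times the absolute coefficient of $s$, of $\log s$ and of $1$, respectively.

By Lemma 2(a), $H_{n_k}$ is within $o(r_{n_k})$ of a centered normal law. Changing $\omega_k$ changes the logarithm of its standard deviation by $\pm c_0f_{n_k}(\log n_k)$, which tends to zero by (8). Let $\Phi$ be the standard normal distribution function. For $p\ne1/2$ and small $|u|$,

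$$\|\Phi(e^u\cdot)-\Phi\|\ge c|u|,\qquad\inf_z\{|\Phi(z)-p|+|\Phi(e^uz)-p|\}\ge c|u|.$$

The second inequality follows from the mean value theorem when $z$ is near $\Phi^{-1}(p)\ne0$, and from its first summand otherwise. For both losses in Theorem 1(a), the separation is therefore at least

$$c|f_{n_k}(\log n_k)|-o(r_{n_k}).\tag{11}$$

*Step 3: the extremal perturbation under (F).* Take $G$ from Lemma 1(b) with $s_0=s_n$ and $\epsilon=\min(a_0,1)/4$, and put

$$f_n=r_n\eta_n^dG.\tag{12}$$

For $s=xs_n$ with $x\le1$, concavity and (F) give

$$\phi(s_n)-\phi(s)\ge\max\{\eta_n(1-x),\ a_0|\log x|\}.$$

Since $|\log x|\le(1-x)(1+|\log x|)$, Lemma 1(b) yields

$$|f_n(s)|\le Cr_n\{\eta_n(1-x)\}^dx^{-2\epsilon}\le Cr_ne^{\eta_n(1-x)/2}x^{-a_0/2}\le Ce^{-\phi(s)}.$$

For $u\ge0$ it yields

$$|f_n(s_n+u)|\le Cr_n(\eta_nu/s_n)^d(1+u)^2\le Cr_n(1+u)^{d+2}.$$

The coefficients of $f_n$ are $O(r_n\eta_n^ds_n^\epsilon)$. They tend to zero because $r_n^{1/2}\le s_n^{-a_0/2}$ and $r_n^{1/2}\eta_n^d\to0$. Thus (12) is admissible. By Lemma 1(b) and (2),

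$$f_n(\log n)\ge cr_n(\eta_ny_n)^d\ge cr_n\kappa_n^d.\tag{13}$$

*Step 4: the losses in Theorem 1(b).* Under (F), use (12). Here $G(s)=s/s_n-1-\log(s/s_n)$. The coefficients of $s$, $\log s$ and $1$ in $f_n$ are

$$r_n\eta_n^2/s_n,\qquad-r_n\eta_n^2,\qquad r_n\eta_n^2(\log s_n-1).$$

Since $\eta_n\ge a_0$, their orders are $R_{1n}$, $R_{2n}$ and $R_{2n}\log\log n$.

Under (S), use $f_n(s)=r_ns/s_n$ for $\beta_1$. It satisfies (8), and its coefficient has order $R_{1n}$. For $\beta_2$ and $K$, use

$$f_n(s)=r_n(\eta_n+1/\log s_n)\log(s/s_n).$$

For $s\le s_n$, monotonicity of $\eta$ gives

$$|f_n(s)|\le r_n\{1+\eta_n\log(s_n/s)\}\le r_n\{1+\phi(s_n)-\phi(s)\}\le e^{-\phi(s)}.$$

The second condition in (8) holds because $\eta_n$ is bounded. The coefficients of $\log s$ and $1$ have orders $R_{2n}$ and $R_{2n}\log\log n$. They tend to zero because $\eta_n\log s_n\le\phi(s_n)$. Steps 1 and 2 now give all three lower bounds.

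*Step 5: the losses in Theorem 1(a).* We have

$$R_n\asymp r_n\max\{1,\ \kappa_n^d,\ \eta_n\mathbb I\{\underline\beta_1=0\}\}.$$

Pass to an infinite subset of $\mathcal N$ on which the same term is the largest, breaking ties in favour of the earlier term. If it is the first, use the constant function $f_n=r_n$ and (11). If it is the second, then $\kappa_n>1$ infinitely often, so (F) holds. In that case use (11)–(13).

If it is the third, choose $\beta^\circ\in B$ with $\beta_1^\circ=0$. Let $\tau_m^\circ$ be its rate and put $g^\circ=\sum_j\beta_j^\circ\ell_j$. The function $\Theta g^\circ$ is bounded, and $g^\circ$ eventually increases to infinity. Define

$$f_n(s)=r_n\eta_n\{e^{g^\circ(s)-g^\circ(s_n)}-1\}.$$

For large $n$ and $s=xs_n\le s_n$, concavity of $\phi$ gives

$$|f_n(s)|\le r_n\eta_n\min(1,C|\log x|)\le Cr_n\eta_n(1-x)\le Ce^{-\phi(s)}.$$

For $u\ge0$,

$$|f_n(s_n+u)|\le r_n\eta_n\{(1+u/s_n)^C-1\}\le Cr_n(1+u)^C.$$

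Since $r_n\eta_n\to0$, the sequence is admissible.

Use the location family in Lemma 2, and put $T_m=Z_m/\tau_m^\circ$. Then $v_\omega(m)=\tau_m^\circ\theta_\omega-\mu_\omega$, where

$$\mu_\omega=c_0\sum_k\omega_kr_{n_k}\eta_{n_k},\qquad\theta_\omega=c_0\sum_k\omega_kr_{n_k}\eta_{n_k}e^{-g^\circ(s_{n_k})}.$$

For fast growing $n_k$, both series converge and are uniformly small. Assumptions (ii) and (iii) hold with $\theta=\theta_\omega$ and $K=N(-\mu_\omega,1)$. Lemma 2(a) gives, uniformly in $x$,

$$H_{n_k}(x)=\Phi(\tau_{n_k}^\circ x+\mu_\omega)+o(r_{n_k}).$$

Changing $\omega_k$ changes $\mu_\omega$ by $c_0r_{n_k}\eta_{n_k}$. The two inequalities for $\Phi$ in Step 2 also hold with $z+u$ in place of $e^uz$. The separation is therefore at least $cr_{n_k}\eta_{n_k}$, and Step 1 completes the proof. ∎

**A.5. Proof of Corollary 1.** By Theorems 1 and 2, the ratio of the two optimal rates is of order $(1+\kappa_n)^d$. Since $s_{n+1}-s_n\le1$ and $\phi$ is concave, $\kappa_n$ is bounded if and only if $\phi\phi'$ is bounded. If $\phi\phi'$ is bounded, integration gives $\phi(s)^2=O(s)$. The converse follows from $\phi'(s)\le2\phi(s)/s$. For $\phi(s)=as$, we have $s_n=\log n/(2a+1)$ and $\kappa_n=a^2s_n$. ∎

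**A.6. Proof of Corollary 2.** Choose integers $N_k$ such that $\epsilon_{N_k}\le e^{-2k}$ and $v_k=\log\log N_k$ satisfies $v_1\ge1$ and $v_{k+1}\ge2v_k$. Define

$$\phi(e^v)=\sum_{k\ge1}(1-e^{-v/v_k}),\qquad v\ge0.$$

This function increases to infinity. The function $\eta(e^v)=\sum_kv_k^{-1}e^{-v/v_k}$ is decreasing and is $O(1/v)$. Thus Assumption (iv) holds in case (S).

Moreover $\phi(\log N_k)\le k+1$, so $r_{N_k}\ge e^{-k-1}$ and $r_{N_k}/\epsilon_{N_k}\to\infty$. Apply Theorem 2 with $D=d=2$, $\underline\beta_1>0$ and $\mathcal N=\{N_k\}$. The result follows from $R_{1n}\ge r_n/\log n$ and $R_{2n}\ge r_n/\log\log n$. ∎

**A.7. Proof of Proposition 1.** Let $m_i=\lceil\exp\{(\log n)^{\gamma_i}\}\rceil$. At size $m_i$, the uncentered subsampling distribution differs from its expectation by $O_p(\sqrt{m_i/n})$ in supremum norm. For disjoint blocks this is the Dvoretzky–Kiefer–Wolfowitz inequality. For all subsamples it follows by averaging over permutations and applying Jensen's inequality.

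Since $T_n=O_p(n^{-1/2})$, the response in DOT's regression, an average of logarithms of subsampling quantiles, equals

$$\text{constant}-\tfrac12\log m_i+u_i,\qquad u_i=\log(1+m_i^{-a})+O_p(\sqrt{m_i/n}).$$

Write $e_i$ for the coordinate vectors of $\mathbb R^I$. Then $m_1^a(u_1,\ldots,u_I)\to e_1$ in probability.

Divide the regressors $\log m_i$ and $\log\log m_i$ by $\log m_I$ and $\log\log n$, respectively. The design converges to the matrix with columns $(1,\ldots,1)$, $e_I$ and $(\gamma_1,\ldots,\gamma_I)$, which has full rank. The column $e_I$ removes the last observation from the fit of the other two coefficients. As the coefficient of $\log\log m_i$ is $-\hat\beta_2^{\mathrm{DOT}}$, we obtain

$$m_1^a(\log\log n)\,\hat\beta_2^{\mathrm{DOT}}\xrightarrow{p}\frac{\bar\gamma-\gamma_1}{\sum_{i<I}(\gamma_i-\bar\gamma)^2}>0,\qquad\bar\gamma=\frac1{I-1}\sum_{i<I}\gamma_i.\qquad∎$$
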